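\documentclass{article}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{Log-concave mechanisms suffice for differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Searches for good privacy noise are often confined to log-concave
distributions because these are tractable. We bound the cost of this
restriction in every dimension and for every notion of sensitivity.
Replacing a noise distribution by its log-concave maximum likelihood
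projection is known not to increase any convex loss. We prove that the
projection also preserves privacy. Guarantees that hold along a whole scale
family, such as Gaussian differential privacy, are preserved exactly. A single
$(\epsilon,\delta)$ guarantee is preserved after rescaling by a factor that
depends only on $\epsilon$ and $\delta$ and tends to $1$ as they tend to $0$.
For $\delta=0$ the factor is $(e^\epsilon-1)/\epsilon$, which is less than
twice the best possible for every $\epsilon$. For sum queries on databases of
unrestricted size, symmetric log-concave noise matches every private
algorithm up to the same factor. Finally, we show that a noise distribution
is undominated in error and first-order leakage if and only if it is
log-concave.
\end{abstract}

\section{INTRODUCTION}

Whoever publishes statistics about people owes accuracy to the readers and
discretion to the people counted. Differential privacy \citep{DMNS,DKMMN}
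makes the second obligation precise. It is commonly met by releasing
$q(d)+X$, where $q(d)\in\R^n$ is the answer to a query on the database $d$ and
$X$ is random noise. The first obligation then becomes a design problem: among
all distributions of $X$ that give the required privacy, find one with small
error.

Much of the work on this problem takes place inside one class. The Laplace,
Gaussian, Logistic, truncated Laplace and $K$-norm distributions are all
log-concave, as are the Subbotin distributions with exponent at least one.
Extending the analysis of Gaussian noise by \citet{BW}, \citet{Vin} gave an
exact privacy condition for all symmetric log-concave noise on the line, and
proposed to adapt the shape of the noise, and not only its scale, to a
multidimensional query. The reduction to one dimension used for that purpose
has since been withdrawn by its author, and we make no use of it. The proposal
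nevertheless raises a basic question. Is the log-concave class the right
place to look?

There are reasons for doubt. The optimal noise for a count is discrete
\citep{GRS}, the optimal noise for a real query under pure privacy has a
staircase density \citep{GV}, and multimodal mixtures can substantially
improve on Gaussian noise \citep{LSW}. One might expect such gains to
accumulate with the dimension. For general multidimensional queries the
optimal noise is unknown, and the available optimality theorems for
log-concave mechanisms concern particular error norms and lose factors
polylogarithmic in the dimension or in $1/\delta$.

We show that the gains do not accumulate. We do not need to identify the
optimal noise to do so. Instead we use one operation, borrowed from
shape-constrained statistics, that turns any noise into log-concave noise. The
operation does not depend on the query, the loss or the privacy parameters,
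and it works for all of them at once. Section \ref{sec:background} discusses
earlier work in more detail.

\subsection{Summary of findings}

Let $X^*$ have the log-concave density $f$ that maximizes $\E\log f(X)$.
\citet{DSS} showed that $\E L(X^*)\le \E L(X)$ for every convex loss $L$. Our
findings rest on a new inequality, Theorem \ref{thm:main}, which says that
translates of $X^*$ are on average harder to tell apart than translates of
$X$. From it and its proof we obtain the following.

\begin{itemize}
\item If the privacy of $q(d)+sX$ is certified at all scales $s$ by the
condition for some scalar symmetric log-concave mechanism, then so is the
privacy of $q(d)+sX^*$ (Theorem \ref{thm:scale}). For such guarantees,
restricting to log-concave noise costs nothing.

\item A noise distribution is admissible, meaning that no other is as good in
both error and first-order leakage, if and only if it is log-concave (Theorem
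\ref{thm:adm}).

\item If $q(d)+X$ is $(\epsilon,\delta)$-differentially private, then so is
$q(d)+\kappa X^*$, for an explicit $\kappa$ that depends only on $\epsilon$
and $\delta$ and satisfies
\[
\kappa\le 1+\sqrt{2(\epsilon+\delta)}+O(\epsilon+\delta)
\qquad\text{as }\epsilon+\delta\to0 .
\]
For $\delta=0$ the factor $(e^\epsilon-1)/\epsilon$ suffices (Theorem
\ref{thm:level}). For sum queries on databases of unrestricted size, the
comparison extends to all private algorithms (Theorem \ref{thm:all}).
\end{itemize}

Some rescaling is unavoidable at a single privacy level. For $\delta=0$, no
construction achieves a factor below $\sinh(\epsilon)/\epsilon$, and for
$\delta>0$ the projection can require a term of order $\sqrt\epsilon$
(Theorem \ref{thm:lower}).

\section{PRELIMINARIES}

\subsection{The log-concave projection}

A \emph{noise} is a random vector in $\R^n$ that has a finite mean and is not
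concentrated on a hyperplane. It need not have a density. It is
\emph{symmetric} if $X$ and $-X$ have the same law. It is \emph{log-concave}
if it has a density $e^{-\psi}$ with $\psi:\R^n\to(-\infty,\infty]$ convex and
lower semicontinuous. We write $Y\cx X$ if $\E L(Y)\le\E L(X)$ for every lower
semicontinuous convex $L:\R^n\to(-\infty,\infty]$. This is the convex order, a
partial order on laws. It compares mean squared errors, expected errors in
every norm, and almost sure error bounds simultaneously.

We use the following results of \citet[Theorem 2.2 and Remarks 2.3--2.4]{DSS}.
For every noise $X$ there is a unique log-concave density $e^{-\psi}$ that
minimizes $\E\psi(X)$. A vector $X^*$ with this density is called the
\emph{log-concave projection} of $X$. It satisfies
\begin{equation}\label{eq:dss}
X^*\cx X\qquad\text{and}\qquad \E\psi(X^*)=\E\psi(X)\in\R .
\end{equation}
The equality is their first-order condition (2) for the perturbations
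$\pm\psi$. The projection commutes with invertible affine maps, so $X^*$
inherits every affine symmetry of $X$.

\subsection{Differential privacy}

\begin{definition}[\citealp{DMNS,DKMMN}]
An algorithm $M$ is $(\epsilon,\delta)$-differentially private if
$\Pr(M(d)\in A)\le e^\epsilon\Pr(M(d')\in A)+\delta$ for all neighboring
databases $d,d'$ and all measurable $A$.
\end{definition}

For $\epsilon\in\R$ and $v\in\R^n$, let
\[
\delta_X(\epsilon,v):=\sup_A\,\bigl[\Pr(X\in A)-e^\epsilon\Pr(X\in A+v)\bigr],
\]
where $A$ ranges over Borel sets. If $X$ has density $f$, this equals
$\int(f(x)-e^\epsilon f(x+v))_+\,dx$. For $s>0$ we have
$\delta_{sX}(\epsilon,v)=\delta_X(\epsilon,v/s)$.

We call $X$ \emph{$(\epsilon,\delta)$-private on} $V\subseteq\R^n$ if
$\delta_X(\epsilon,v)\le\delta$ for all $v\in V$. The mechanism $q(d)+X$ is
$(\epsilon,\delta)$-differentially private exactly when this holds for the
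\emph{sensitivity set}
\[
V=\{q(d)-q(d')\mid d,d'\text{ are neighbors}\}.
\]
This set is symmetric. It may be a norm ball, but it may also be finite.

\section{THE CASE OF A SCALE FAMILY}\label{sec:family}

\subsection{An inequality for the projection}\label{sec:ineq}

Differential privacy compares two candidate answers. Our inequality applies
to any finite number of weighted candidates.

\begin{definition}
Let $K=\{(v_1,c_1),\dots,(v_k,c_k)\}\subset\R^n\times\R$. The \emph{overlap}
and the \emph{leakage rate} of $X$ on $K$ are
\[
O_X(K):=\inf\sum_{i=1}^k e^{-c_i}\Pr(X+v_i\in A_i),\qquad
\Lambda_X(K):=\limsup_{t\downarrow0}\frac{1-O_X(tK)}{t},
\]
where the infimum is over Borel partitions $A_1,\dots,A_k$ of $\R^n$.
\end{definition}

If $X$ has density $f$, then $O_X(K)=\int\min_i e^{-c_i}f(x-v_i)\,dx$. This is
the mass common to all the weighted output distributions, so a larger overlap
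means more privacy. For the pair $K=\{(0,0),(v,c)\}$, the definitions give
\begin{equation}\label{eq:pair}
O_X(K)=e^{-c}\bigl(1-\delta_X(c,v)\bigr),\qquad
\Lambda_X(K)=c+\lambda_X(c,v),
\end{equation}
where $\lambda_X(c,v):=\limsup_{t\downarrow0}\delta_X(tc,tv)/t$.

\begin{theorem}\label{thm:main}
Let $X$ be a noise, let $T>0$, and let $K$ be finite with all $c_i\ge0$. Then
\begin{equation}\label{eq:main}
\int_0^T O_{X^*}(tK)\,dt\ \ge\ \int_0^T O_X(tK)\,dt .
\end{equation}
In particular, for all $\epsilon\ge0$ and $v\in\R^n$,
\begin{equation}\label{eq:mainpair}
\int_0^T e^{-t\epsilon}\,\delta_{X^*}(t\epsilon,tv)\,dt\ \le\
\int_0^T e^{-t\epsilon}\,\delta_X(t\epsilon,tv)\,dt .
\end{equation}
Moreover, $\Lambda_{X^*}(K)\le\Lambda_X(K)$ for every finite $K$, whatever the
signs of the $c_i$.
\end{theorem}

\begin{remark}
The vector $X^*$ is less spread out than $X$, yet it hides a shift at least as
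well in the sense of \eqref{eq:main}. The reason is geometric. The two parts
of \eqref{eq:dss} together imply $(X^*,\psi(X^*))\cx(X,\psi(X))$ in
$\R^{n+1}$. A likelihood ratio test between translates of $X^*$ asks whether a
ray starting on the graph of $\psi$ has left the epigraph by time $t$. The
exit time is a concave function of the starting point, so the convex order
applies to it. The integral over $t$ cannot be removed, as Theorem
\ref{thm:lower} shows.
\end{remark}

\subsection{Guarantees that are preserved exactly}\label{sec:scale}

A noise distribution is usually deployed as a scale family $sX$, together with
a rule giving the privacy at each scale $s$. We consider rules that come from
a scalar mechanism.

\begin{definition}
Let $W$ be a symmetric log-concave noise in $\R$. We say that $W$
\emph{calibrates} $X$ on $V$ if
$\delta_{sX}(\epsilon,v)\le\delta_{sW}(\epsilon,1)$ for all $s>0$,
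$\epsilon\ge0$ and $v\in V$.
\end{definition}

Equivalently, the condition of \citet[Lemma 1]{Vin} for $sW$ at sensitivity
one is sufficient for the privacy of $sX$ on $V$. For standard Gaussian $W$,
this says that $q(d)+sX$ satisfies $(1/s)$-Gaussian differential privacy
\citep{DRS} for every $s$.

\begin{theorem}\label{thm:scale}
If $W$ calibrates a noise $X$ on a symmetric set $V\subseteq\R^n$, then $W$
calibrates $X^*$ on the convex hull $\conv V$.
\end{theorem}

\begin{remark}
By \eqref{eq:dss}, the infimum of any expected convex loss over all noise
calibrated by $W$ on $V$ therefore equals the infimum over the log-concave
noise so calibrated. For $n=1$, \citet[Theorem 16]{AR} proved that $W$ itself
is optimal. In higher dimensions the best noise depends on $V$ and on the
loss, but it can always be sought in the log-concave class.
\end{remark}

\subsection{A necessary and sufficient condition for admissibility}
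\label{sec:adm}

We next ask whether a smaller class would do.

\begin{definition}
A noise $Y$ \emph{dominates} a noise $X$ if $Y\cx X$ and
$\Lambda_Y(K)\le\Lambda_X(K)$ for every finite $K$. A noise $X$ is
\emph{admissible} if every noise that dominates it has the same law as $X$.
\end{definition}

\begin{theorem}\label{thm:adm}
Every noise is dominated by its log-concave projection. A noise is admissible
if and only if it is log-concave.
\end{theorem}

In the language of decision theory, the log-concave distributions form the
minimal complete class.

\begin{remark}
Suppose that $X$ has a density $f$ with an integrable weak gradient.
Differentiating translates in $L^1$ gives
$\Lambda_X(K)=\E\max_i\bigl(c_i+\langle v_i,\nabla\log f(X)\rangle\bigr)$. For
such densities, comparing all leakage rates is the same as comparing the
scores $\nabla\log f(X)$ in the convex order.
\end{remark}

\section{THE CASE OF A SINGLE PRIVACY LEVEL}\label{sec:level}

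\subsection{Additive mechanisms}\label{sec:additive}

A noise designed for one pair $(\epsilon,\delta)$ can exploit the exact
location of the points of $V$. For example, noise on a lattice may hide a shift
by $v$ and completely reveal a shift by $v/2$. Its leakage rates are then
infinite, and Theorem \ref{thm:scale} does not apply. The next result bounds
what such a design can gain.

For $\epsilon\ge0$ and $0\le\delta<1$, not both zero, put $b:=e^\epsilon-1$
and
\[
\ell(r):=\frac{-\log(1-r)}{r},\qquad m(r):=\frac{r+b}{r-\delta},\qquad
\kappa:=\min_{\delta<r<1}\ \ell(r)\Bigl(m(r)+\frac b2\Bigr).
\]

\begin{theorem}\label{thm:level}
Let the noise $X$ be $(\epsilon,\delta)$-private on $V\subseteq\R^n$. Then the
following hold on $\conv V$.
\begin{enumerate}
\item The noise $\kappa X^*$ is $(\epsilon,\delta)$-private.
\item If $\epsilon>0$ and $\delta<r<1$, then $\ell(r)\frac b\epsilon X^*$ is
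$(\epsilon,m(r)\delta)$-private.
\item If $\delta=0$, then $\frac{e^\epsilon-1}{\epsilon}X^*$ is
$(\epsilon,0)$-private.
\end{enumerate}
\end{theorem}

\begin{remark}
The choice $r=\sqrt{2(\epsilon+\delta)}$ gives
$\kappa\le1+\sqrt{2(\epsilon+\delta)}+O(\epsilon+\delta)$ as
$\epsilon+\delta\to0$. The choice $r=3/4$ gives $\kappa\le9e^\epsilon$ whenever
$\delta\le1/2$. If $b+2\delta<1$, then $r=b+2\delta$ has $m(r)=2$, so part 2
gives $(\epsilon,2\delta)$-privacy at scale $1+O(\epsilon+\delta)$. For
$\epsilon=0.1$ and $\delta\le10^{-4}$, this scale is below $1.12$. None of
these numbers depends on $n$, $V$ or the loss.
\end{remark}

\subsection{Arbitrary algorithms}\label{sec:all}

Let records be vectors in a set $R\subseteq\R^n$, let a database be any finite
sequence of records, and let $q(d)$ be their sum. Neighbors differ by the
replacement of one record, so $V=R-R$. We assume that $V$ spans $\R^n$. This
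setting covers histograms, marginals and other workloads of linear queries.

\begin{theorem}\label{thm:all}
Let $M$ be any $(\epsilon,\delta)$-differentially private algorithm with values
in $\R^n$ and $\sup_d\E\|M(d)-q(d)\|<\infty$. There is a symmetric log-concave
noise $Y$ such that $q(d)+\kappa Y$ is $(\epsilon,\delta)$-differentially
private and
\[
\E L(Y)\le\sup_d\ \E L\bigl(M(d)-q(d)\bigr)
\]
for every even, lower semicontinuous, convex $L:\R^n\to[0,\infty]$. Parts 2 and
3 of Theorem \ref{thm:level} also hold with $Y$ in place of $X^*$.
\end{theorem}

The algorithm $M$ may be biased, and its error may depend on the data. Still,
a single symmetric log-concave mechanism comes within a factor $\kappa$ of its
worst-case expected error in every norm, and within $\kappa^2$ of its
worst-case mean squared error.

\subsection{Some rescaling is necessary}\label{sec:lower}

\begin{theorem}\label{thm:lower}
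Let $n=1$ and $V=\{-1,1\}$.
\begin{enumerate}
\item For every $\epsilon>0$ there is a symmetric $(\epsilon,0)$-private noise
$X$ such that every $(\epsilon,0)$-private log-concave noise $Y$ has
$\E|Y|\ge\frac{\sinh\epsilon}{\epsilon}\E|X|$.
\item For every $0<\epsilon\le1/2$ there are arbitrarily small $\delta>0$ and
symmetric $(\epsilon,\delta)$-private noises $X$ such that $sX^*$ is
$(\epsilon,\delta)$-private only if $s\ge1+\sqrt\epsilon-2\epsilon$.
\end{enumerate}
\end{theorem}

Since $e^\epsilon-1<2\sinh\epsilon$, the factor for pure privacy in Theorem
\ref{thm:level} is less than twice the best possible. Thus no query in any
dimension gains even twice as much from leaving the log-concave class as a
single count does.

\section{BACKGROUND AND OTHER RELATED WORKS}\label{sec:background}

The closest earlier result is that of \citet{AR}, which builds on the
log-concave canonical noise distributions of \citet{AD}. They prove optimality
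of log-concave noise for scalar scale families, in the stronger sense of
stochastic dominance, and near-optimality of canonical noise at a single
level. Also on the line, \citet{GDGK} show that truncated Laplace noise is
asymptotically optimal in high-privacy regimes. \citet{KHP} prove optimality of
Laplace-type noise for mean squared error under a Lipschitz version of pure
privacy.

For general linear queries, noise built from $K$-norm or Gaussian
distributions is optimal for various $\ell_p$ errors up to polylogarithmic
factors \citep{HT,BDKT,ENU,NT}. These results name specific mechanisms, which
ours do not. In return, our factor is free of the dimension, stays bounded as
$\delta\to0$, tends to one in the high-privacy limit, and applies to all convex
losses. The passage from arbitrary algorithms to additive noise in Theorem
\ref{thm:all} is an averaging argument of the kind used by \citet{BDKT} and
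\citet{ENU}. For Euclidean sensitivity and mean squared error, \citet{WBP}
show that Gaussian noise is optimal for small $\delta$ as the dimension tends
to infinity. \citet{ZOZ} optimize the shape within the Subbotin family.

The projection and its properties \eqref{eq:dss} are due to \citet{DSS}. On the
line, \citet{FKXS} study a different log-concave projection, based on Fisher
divergence, and show that it does not increase Fisher information. The
log-concavity of ground states for convex potentials \citep{BL} is an earlier
instance of a log-concave density optimally balancing information against a
convex loss. Our use of convexity along the graph of $\psi$ is similar in spirit
to the convex envelope method of \citet{ALL}. Integrating infinitesimal shifts,
as in Lemma \ref{lem:lc}, follows the differential method of \citet{Yang} for
certified robustness. The entropy bound in the proof of Theorem \ref{thm:adm}
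is a variant of the functional form of Minkowski's first inequality
\citep{CF,CK}.

\section{SUMMARY AND DISCUSSION}

We showed that the log-concave projection, which never increases a convex
loss, also preserves privacy. It does so exactly for scale families calibrated
by a scalar log-concave mechanism, and up to a dimension-free rescaling at a
single privacy level. This supports the program of tailoring log-concave noise
to the query: in the high-privacy limit, no other noise has a better leading
constant. Because the projection respects symmetries, the search can be
narrowed further. For example, spherically symmetric noise is replaced by
spherically symmetric log-concave noise.

The results have limits. They concern convex losses, and they do not provide an
efficient algorithm for finding the best log-concave noise. Theorem
\ref{thm:all} takes the worst case over databases of all sizes, so it does not
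exclude better algorithms for small databases. The admissibility of every
log-concave noise in Theorem \ref{thm:adm} refers to leakage among any finite
number of candidates, and we do not claim it for pairs alone.

Two quantitative questions remain. Under pure privacy, the worst-case cost of
log-concavity lies between $\sinh(\epsilon)/\epsilon$ and
$(e^\epsilon-1)/\epsilon$, and we do not know its exact value. For $\delta>0$,
we do not know whether a construction other than the projection can avoid the
square root term in $\kappa$.

\newpage
\appendix

\section{POSTPONED PROOFS}

We begin with standard tools and then follow the order of the main text.

\subsection{Known results and their direct consequences}

We use two theorems of \citet{Pre}. Marginals of log-concave functions are
log-concave. A measure $\mu$ with a log-concave density satisfies
$\mu((1-t)B+tC)\ge\mu(B)^{1-t}\mu(C)^t$ for convex sets $B,C$ and $0<t<1$.

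A log-concave density $e^{-\psi}$ decays at least exponentially. Its entropy
$h=\int\psi e^{-\psi}$ is therefore finite, and $p\mapsto\int e^{-p\psi}$ has
derivative $-h$ at $p=1$.

By regularity of Borel measures, $\delta_X(\epsilon,v)$ is the supremum of
$\E\phi(X)-e^\epsilon\E\phi(X-v)$ over continuous $\phi:\R^n\to[0,1]$. Hence it
is jointly lower semicontinuous in $\epsilon$, $v$ and the law of $X$, with the
weak topology on laws. In the same way, continuous partitions of unity show that
$t\mapsto O_X(tK)$ is upper semicontinuous, and thus measurable.

\begin{lemma}\label{lem:lc}
Let $Y$ be a log-concave noise.
\begin{enumerate}
\item The upper limits defining $\Lambda_Y$ and $\lambda_Y$ are finite limits.
The function $\lambda_Y$ is convex, and
$\delta_Y(tc,tv)\ge1-e^{-t\lambda_Y(c,v)}$ for $t>0$.
\item For a Borel set $A$, the function $u(t)=\Pr(Y\in A-tv)$ is Lipschitz.
Wherever it is differentiable, $u'\le cu+\lambda_Y(c,v)$ for all $c\in\R$.
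Consequently, for $t>0$,
\begin{equation}\label{eq:gronwall}
\delta_Y(tc,tv)\le\lambda_Y(c,v)\int_0^te^{c\tau}\,d\tau .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the density of $Y$. The function $\min_ie^{-c_i}f(x-v_i)$ is jointly
log-concave in $x$ and all the $(v_i,c_i)$, so $-\log O_Y$ is a convex function
of the $(v_i,c_i)$. It vanishes at the origin, and it is finite near the origin
because translation is continuous in $L^1$. Its directional derivative at the
origin is therefore finite, convex in the direction, and a lower bound for the
function. This derivative is $\Lambda_Y$. Part 1 now follows from
\eqref{eq:pair}.

For $\tau>0$ we have $|u(t+\tau)-u(t)|\le\delta_Y(0,\tau v)$, which is
$O(\tau)$ by part 1. So $u$ is Lipschitz. Also
$u(t+\tau)\le e^{c\tau}u(t)+\delta_Y(\tau c,\tau v)$, and letting
$\tau\downarrow0$ gives the bound on $u'$. Integration yields
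$u(t)\le e^{ct}u(0)+\lambda_Y(c,v)\int_0^te^{c\tau}d\tau$. Taking the supremum
over $A$ gives \eqref{eq:gronwall}.
\end{proof}

\subsection{Proofs from Section \ref{sec:ineq}}

Throughout this subsection, $X$ is a noise and $e^{-\psi}$ is the density of
$X^*$. By \eqref{eq:dss}, both $X$ and $X^*$ lie in
$\dom\psi=\{\psi<\infty\}$ almost surely. Put
\[
Z=(X,\psi(X)),\qquad Z^*=(X^*,\psi(X^*)).
\]
These vectors have finite means, and they lie in the closed convex set
$\epi\psi=\{(x,z)\in\R^{n+1}\mid z\ge\psi(x)\}$.

\begin{lemma}[Lifting]\label{lem:lift}
For every lower semicontinuous convex $F:\R^{n+1}\to[0,\infty]$, we have
$\E F(Z^*)\le\E F(Z)$.
\end{lemma}

\begin{proof}
First let $F$ be $k$-Lipschitz. Then $F(x,z)+(k+1)z$ is convex and continuous,
and it increases in $z$ with slope at least one. Hence
\[
L(x):=F(x,\psi(x))+(k+1)\psi(x),
\]
set to $\infty$ outside $\dom\psi$, is convex and lower semicontinuous. The
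first part of \eqref{eq:dss} gives $\E L(X^*)\le\E L(X)$. By the second part,
the terms $(k+1)\E\psi$ are finite and cancel.

A general $F$ that is not identically $\infty$ is the increasing limit of the
$k$-Lipschitz convex functions $F_k(y)=\inf_{y'}(F(y')+k\|y-y'\|)$. Monotone
convergence completes the proof.
\end{proof}

\begin{lemma}[Exit times]\label{lem:exit}
Let $(u_j,\gamma_j)\in\R^n\times\R$ for $j=1,\dots,k$. For $t>0$, let
\[
S_t=\{x\in\dom\psi\mid \psi(x+tu_j)\le\psi(x)+t\gamma_j\text{ for all }j\}.
\]
For every non-increasing integrable $\omega:(0,\infty)\to[0,\infty)$,
\[
\int_0^\infty\omega(t)\Pr(X^*\in S_t)\,dt\ \ge\
\int_0^\infty\omega(t)\Pr(X\in S_t)\,dt .
\]
The same holds if any fixed subset of the inequalities defining $S_t$ is made
strict.
\end{lemma}

\begin{proof}
Up to a null set, $\omega$ is a nonnegative mixture of indicators of intervals
$(0,T]$. It is enough to treat one such indicator. Write $w_j=(u_j,\gamma_j)$.
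The set
\[
\Gamma=\{(y,t)\in\epi\psi\times[0,T]\mid y+tw_j\in\epi\psi\text{ for all }j\}
\]
is closed and convex, and it contains $(y,0)$ for every $y\in\epi\psi$. Its
section at $y$ is therefore an interval $[0,\tau(y)]$, where $\tau$ is concave
and upper semicontinuous on $\epi\psi$. Apply Lemma \ref{lem:lift} to the
function that equals $T-\tau$ on $\epi\psi$ and $\infty$ elsewhere. This gives
$\E\tau(Z^*)\ge\E\tau(Z)$. Since
$\tau(x,\psi(x))=\int_0^T\mathbf 1[x\in S_t]\,dt$, the claim follows by
Fubini's theorem.

To make some inequalities strict, replace their $\gamma_j$ by $\gamma_j-1/N$.
For each $t>0$, the resulting sets increase as $N\to\infty$ to the set defined
with strict inequalities. Monotone convergence applies on both sides.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t>0$, let $A_i(t)$ be the set of $y\in\R^n$ for which $i$ is the least
index maximizing $\psi(y-tv_j)+tc_j$ over $j$. These sets form a partition that
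attains the infimum defining $O_{X^*}(tK)$. Thus
\begin{align*}
O_{X^*}(tK)&=\sum_ie^{-tc_i}\Pr(X^*+tv_i\in A_i(t)),\\
O_X(tK)&\le\sum_ie^{-tc_i}\Pr(X+tv_i\in A_i(t)).
\end{align*}
For $x\in\dom\psi$, we have $x+tv_i\in A_i(t)$ exactly when
\[
\psi\bigl(x+t(v_i-v_j)\bigr)\le\psi(x)+t(c_i-c_j)\quad\text{for all }j,
\]
with strict inequality for $j<i$. As $c_i\ge0$, the weight
$\omega(t)=e^{-tc_i}\mathbf 1[t\le T]$ is non-increasing. Applying Lemma
\ref{lem:exit} for each $i$ and summing proves \eqref{eq:main}. Inequality
\eqref{eq:mainpair} follows by \eqref{eq:pair}.

For the last claim, note that adding a constant $c$ to every $c_i$ multiplies
the overlap on $tK$ by $e^{-tc}$, and so adds $c$ to both leakage rates. We may
therefore assume that all $c_i\ge0$. By \eqref{eq:main},
\[
\frac2{T^2}\int_0^T\bigl(1-O_{X^*}(tK)\bigr)dt\le
\frac2{T^2}\int_0^T\bigl(1-O_X(tK)\bigr)dt .
\]
As $T\downarrow0$, the left side tends to $\Lambda_{X^*}(K)$ by Lemma
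\ref{lem:lc}. The upper limit of the right side is at most $\Lambda_X(K)$.
\end{proof}

\subsection{Proofs from Section \ref{sec:scale}}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
The hypothesis says that $\delta_X(\epsilon,tv)\le\delta_W(\epsilon,t)$ for
$t>0$, $v\in V$ and $\epsilon\ge0$. Passing to complements shows that every
noise satisfies
\[
\delta_X(-\epsilon,v)=1-e^{-\epsilon}+e^{-\epsilon}\delta_X(\epsilon,-v).
\]
Since $V$ and $W$ are symmetric, the hypothesis extends to all real $\epsilon$.
Theorem \ref{thm:main} then gives
$\lambda_{X^*}(c,v)\le\lambda_X(c,v)\le\lambda_W(c,1)$ for $v\in V$. By
convexity of $\lambda_{X^*}$,
\begin{equation}\label{eq:rates}
\lambda_{X^*}(c,v)\le\lambda_W(c,1)\qquad\text{for all }c\in\R,\ v\in\conv V.
\end{equation}

Let $g$ and $G$ be the density and distribution function of $W$. Take $x_0$ with
$0<G(x_0)<1$, and let $c$ be a supergradient of $\log g$ at $x_0$. By concavity,
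$g(x)-e^{ct}g(x-t)$ is nonnegative for $x\le x_0$ and nonpositive for
$x\ge x_0+t$. On $[x_0,x_0+t]$ it tends to zero uniformly as $t\downarrow0$,
because $g$ is continuous at $x_0$. Hence
\[
\delta_W(ct,t)=\delta_W(ct,-t)=G(x_0)-e^{ct}G(x_0-t)+o(t),
\]
and so
\begin{equation}\label{eq:wrate}
\lambda_W(c,1)=g(x_0)-cG(x_0).
\end{equation}

Fix $v\in\conv V$ and a Borel set $A$, and let $u(t)=\Pr(X^*\in A-tv)$. At a
point of differentiability with $0<u(t)<1$, choose $x_0=G^{-1}(u(t))$. Lemma
\ref{lem:lc}, \eqref{eq:rates} and \eqref{eq:wrate} give
$u'(t)\le g(G^{-1}(u(t)))$. Therefore $G^{-1}\circ u$, which is locally
Lipschitz on $\{0<u<1\}$, has derivative at most one almost everywhere on that
set.

Let $t>0$ and $\epsilon\ge0$. We claim that
$u(t)\le e^\epsilon u(0)+\delta_W(\epsilon,t)$. This is clear if $u(t)\le u(0)$.
Otherwise take $u(0)<p<p'<u(t)$. On some subinterval of $[0,t]$, the function
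$u$ passes from $p$ to $p'$ while staying in $[p,p']$. Thus
$G^{-1}(p')\le G^{-1}(p)+t$, and
\[
p'\le G\bigl(G^{-1}(p)+t\bigr)\le e^\epsilon p+\delta_W(\epsilon,t).
\]
Letting $p\downarrow u(0)$ and $p'\uparrow u(t)$ proves the claim. Taking the
supremum over $A$ gives $\delta_{X^*}(\epsilon,tv)\le\delta_W(\epsilon,t)$.
\end{proof}

\subsection{Proofs from Section \ref{sec:adm}}

\begin{lemma}[Entropy comparison]\label{lem:entropy}
If $X$ and $Y$ are log-concave noises and $\Lambda_Y(K)\le\Lambda_X(K)$ for all
finite $K$, then $h(Y)\ge h(X)$.
\end{lemma}

\begin{proof}
Let $e^{-\psi}$ and $e^{-\varphi}$ be the densities of $X$ and $Y$. Let $\mu$ be
the measure $e^{-z}\,dx\,dz$ on $\R^{n+1}$. Then $\mu(\epi\psi)=1$, and as
$t\downarrow0$,
\begin{equation}\label{eq:dilate}
\mu\bigl((1-t)\epi\psi\bigr)=(1-t)^n\int e^{-(1-t)\psi}
=1-t\bigl(n-h(X)\bigr)+o(t).
\end{equation}
For a finite $H\subset\R^{n+1}$, integrating out $z$ shows that
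\begin{equation}\label{eq:erode}
O_X(-tH)=\mu\{y\mid y+tH\subseteq\epi\psi\}.
\end{equation}
The same identities hold for $Y$ and $\varphi$.

Now take a finite $H\subset\epi\psi$ whose convex hull has interior points. By
convexity, the set in \eqref{eq:erode} contains $(1-t)\epi\psi$. Hence
\eqref{eq:dilate} gives
\[
\Lambda_X(-H)\le n-h(X).
\]
Next, let $B_t=\{y\mid y+tH\subseteq\epi\varphi\}$ and
$C=\conv H+(\{0\}\times[0,\infty))$. These sets are convex, and
$B_t+tC\subseteq\epi\varphi$. Dividing this inclusion by $1+t$ and using
Pr\'ekopa's inequality gives
\[
\log\mu(B_t)+t\log\mu(C)\le(1+t)\log\mu\bigl((1+t)^{-1}\epi\varphi\bigr).
\]
Divide by $t$ and let $t\downarrow0$. By \eqref{eq:dilate} and \eqref{eq:erode}
for $Y$,
\[
\Lambda_Y(-H)\ge n-h(Y)+\log\mu(C).
\]
The hypothesis now yields $h(Y)\ge h(X)+\log\mu(C)$. Let $H$ run through the
initial segments of a dense sequence in $\epi\psi$. The sets $C$ increase and
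cover the interior of $\epi\psi$, so $\mu(C)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
By \eqref{eq:dss} and Theorem \ref{thm:main}, $X^*$ dominates $X$. An admissible
$X$ therefore has the law of $X^*$ and is log-concave.

Conversely, let $X$ have a log-concave density $e^{-\psi}$, and let $Y$ dominate
$X$. Then $Y^*$ also dominates $X$. Lemma \ref{lem:entropy} gives
$h(Y^*)\ge h(X)$, and the convex order gives $\E\psi(Y^*)\le\E\psi(X)=h(X)$. The
Kullback--Leibler divergence of $Y^*$ from $X$ is thus
$\E\psi(Y^*)-h(Y^*)\le0$, so $Y^*$ has the law of $X$. Since $Y^*\cx Y\cx X$ and
the convex order is antisymmetric, $Y$ has this law too.
\end{proof}

\subsection{Proofs from Section \ref{sec:additive}}

The hypothesis now controls only integer multiples of $v$. We can still use
Lemma \ref{lem:exit}, because the sets appearing in it are monotone in $t$.

\begin{lemma}\label{lem:step}
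If $X$ is a noise with $\delta_X(\epsilon,v)\le\delta$, and $\delta<r<1$, then
\[
\lambda_{X^*}\bigl(\ell(r)b,\,v\bigr)\le\ell(r)\,m(r)\,\delta .
\]
\end{lemma}

\begin{proof}
Let $e^{-\psi}$ be the density of $X^*$, and put
\[
\theta=-\log(1-r),\qquad c=\ell(r)b,\qquad
\sigma=\theta+c=\frac{\theta(r+b)}r,\qquad \eta=\lambda_{X^*}(c,v)\ge0 .
\]
Since $c\ge b\ge\epsilon$, we have $\sigma\ge\theta+\epsilon$. For $t>0$, define
\begin{align*}
B_t&=\{x\in\dom\psi\mid\psi(x+tv)>\psi(x)+ct\},\\
A_t&=\{x\in\dom\psi\mid\psi(x-tv)<\psi(x)-ct\}=(B_t+tv)\cap\dom\psi .
\end{align*}
Let $\beta(t)=\Pr(X\in B_t)$ and $\alpha(t)=\Pr(X\in A_t)=\Pr(X\in B_t+tv)$.
Define $\beta^*$ and $\alpha^*$ in the same way from $X^*$. Difference quotients
of a convex function are monotone, so $\beta$ is non-decreasing and $\alpha$ is
non-increasing.

The set $B_t$ is where $e^{-\psi(x)}>e^{ct}e^{-\psi(x+tv)}$. Hence
$\delta_{X^*}(tc,tv)=\beta^*(t)-e^{ct}\alpha^*(t)$, and
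\begin{align}
\frac{\eta}{\sigma(\sigma+\eta)}
&=\int_0^\infty e^{-\sigma t}(1-e^{-\eta t})\,dt\notag\\
&\le\int_0^\infty\bigl(e^{-\sigma t}\beta^*(t)-e^{-\theta t}\alpha^*(t)\bigr)dt
\notag\\
&\le\int_0^\infty\bigl(e^{-\sigma t}\beta(t)-e^{-\theta t}\alpha(t)\bigr)dt
\ \le\ \sum_{k\ge1}\bigl(x_k\beta(k)-y_k\alpha(k)\bigr),\label{eq:chain}
\end{align}
where
\[
x_k=\int_{k-1}^ke^{-\sigma t}dt,\qquad
y_k=\int_{k-1}^ke^{-\theta t}dt=\frac{r(1-r)^{k-1}}\theta .
\]
The first inequality in \eqref{eq:chain} is part 1 of Lemma \ref{lem:lc}. The
second is Lemma \ref{lem:exit}, applied to $\dom\psi\setminus B_t$ with weight
$e^{-\sigma t}$ and to $A_t$ with weight $e^{-\theta t}$. The third uses the
monotonicity of $\alpha$ and $\beta$.

For every Borel set $A$, the hypothesis gives
$\Pr(X\in A+v)\ge e^{-\epsilon}(\Pr(X\in A)-\delta)$. Applying this $k$ times,
starting from $B_k$, we get
\[
\alpha(k)\ge e^{-k\epsilon}\beta(k)-\delta\sum_{i=1}^ke^{-i\epsilon}.
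\]
The last expression in \eqref{eq:chain} is therefore at most
\begin{equation}\label{eq:twosums}
\sum_{k\ge1}\bigl(x_k-e^{-k\epsilon}y_k\bigr)\beta(k)
+\delta\sum_{i\ge1}e^{-i\epsilon}\sum_{k\ge i}y_k .
\end{equation}
For every integer $j\ge0$, summing geometric series gives
\[
\sum_{k>j}x_k=\frac{e^{-\sigma j}}\sigma
\le\frac{e^{-(\theta+\epsilon)j}}\sigma=\sum_{k>j}e^{-k\epsilon}y_k .
\]
The sequence $\beta(k)$ is nonnegative, bounded and non-decreasing, so it is a
nonnegative combination of the sequences $\mathbf 1[k>j]$. The first sum in
\eqref{eq:twosums} is thus nonpositive. The second term equals
\[
\frac\delta\theta\sum_{i\ge1}e^{-i\epsilon}(1-r)^{i-1}
=\frac{\delta}{\theta(r+b)}=\frac\delta{r\sigma}.
\]
We conclude that $\eta/(\sigma+\eta)\le\delta/r$. Equivalently,
$\eta\le\sigma\delta/(r-\delta)=\ell(r)m(r)\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
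Fix $r\in(\delta,1)$, and write $\ell=\ell(r)$ and $m=m(r)\ge1$. Lemma
\ref{lem:step} and the convexity of $\lambda_{X^*}$ give
$\lambda_{X^*}(\ell b,v)\le\ell m\delta$ for all $v\in\conv V$.

If $\epsilon=0$, then $b=0$ and \eqref{eq:gronwall} gives
$\delta_{sX^*}(0,v)\le\ell m\delta/s$. Taking $s=\ell m$ and minimizing over $r$
proves part 1 in this case.

Let $\epsilon>0$ and $s\ge\ell b/\epsilon$. By \eqref{eq:gronwall} with
$t=1/s$,
\begin{equation}\label{eq:final}
\delta_{sX^*}(\epsilon,v)\le\delta_{X^*}\Bigl(\frac{\ell b}s,\frac vs\Bigr)
\le m\delta\,\frac{e^{\ell b/s}-1}{b}.
\end{equation}
The choice $s=\ell b/\epsilon$ proves part 2. For part 1, take
$s=\ell(m+b/2)$. The inequality $2x/(2+x)\le\log(1+x)$ for $x\ge0$ gives
\[
\frac{\ell b}s\le\log\Bigl(1+\frac bm\Bigr)\le\epsilon .
\]
So \eqref{eq:final} applies, and its right side is at most $\delta$. Now choose
the minimizing $r$. Part 3 follows from part 2 by letting $r\downarrow0$, since
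$\ell(r)\to1$ and $\delta_{X^*}$ is lower semicontinuous.
\end{proof}

\subsection{Proofs from Section \ref{sec:all}}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Choose a sequence $v_i=x_i-y_i$ that is dense in $V$, with $x_i,y_i\in R$. Fix
$N\ge1$. For $j\in\{0,\dots,N\}^N$, let the database $d_j$ consist of $N$ blocks,
where block $i$ holds $j_i$ copies of $x_i$ followed by $N-j_i$ copies of $y_i$.
If $j_i<N$, then $d_j$ and $d_{j+e_i}$ are neighbors and
$q(d_{j+e_i})=q(d_j)+v_i$. The errors $\xi_j=M(d_j)-q(d_j)$ therefore satisfy
\begin{align*}
\Pr(\xi_{j+e_i}\in A)&\le e^\epsilon\Pr(\xi_j\in A+v_i)+\delta,\\
\Pr(\xi_j\in A)&\le e^\epsilon\Pr(\xi_{j+e_i}\in A-v_i)+\delta .
\end{align*}
Let $X_N$ be $\xi_j$ for a uniformly random $j$, multiplied by an independent
uniform sign. Each face of the index cube has probability $1/(N+1)$, so averaging
the two inequalities gives
\[
\delta_{X_N}(\epsilon,v_i)\le\delta+\frac1{N+1}\qquad\text{for }i\le N.
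\]
Also, $\E L(X_N)\le\sup_d\E L(M(d)-q(d))$ for every even measurable $L\ge0$.

Taking $L=\|\cdot\|$ shows that the laws of $X_N$ are tight. Let $X$ be a
subsequential weak limit. It is symmetric. By the portmanteau theorem, the bound
on $\E L$ passes to $X$ for every even lower semicontinuous $L\ge0$. In
particular, $X$ has a finite mean. Lower semicontinuity, first in the law and then
in $v$, shows that $X$ is $(\epsilon,\delta)$-private on $V$. If $X$ were
concentrated on a hyperplane, some $v\in V$ would be transversal to it, giving
$\delta_X(\epsilon,v)=1>\delta$. So $X$ is a noise.

The projection $Y=X^*$ is symmetric and log-concave. It has the required
properties by \eqref{eq:dss} and Theorem \ref{thm:level}.
\end{proof}

\subsection{Proofs from Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For part 1, let $X$ be the geometric noise of \citet{GRS}, with $\Pr(X=k)$
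proportional to $e^{-\epsilon|k|}$ on the integers. It is $(\epsilon,0)$-private
on $V$, and $\E|X|=1/\sinh\epsilon$. Suppose that $Y$ has a log-concave density
$e^{-\psi}$ and is $(\epsilon,0)$-private on $V$. Then $\psi$ is finite
everywhere, and $|\psi(x+1)-\psi(x)|\le\epsilon$ for all $x$. By convexity,
$|\psi'|\le\epsilon$ almost everywhere. Integration by parts gives
$1=\E[Y\psi'(Y)]\le\epsilon\E|Y|$, which proves the claim.

For part 2, let $T\ge1$ be the largest integer with $\epsilon T(T+1)\le1$, so
that $T>\epsilon^{-1/2}-2$. Put
\[
D=\sum_{i=1}^T(1-e^{-\epsilon i})\le\frac{\epsilon T(T+1)}2\le\frac12 .
\]
For an integer $N\ge T$, define $X$ on $\{-N,\dots,N\}$ by
\[
\Pr(X=k)=\frac{\exp\bigl(-\epsilon(|k|-N+T)_+\bigr)}{2N+1-2D}.
\]
Adjacent probabilities in this range differ by a factor of at most
$e^\epsilon$. Hence $X$ is $(\epsilon,\delta)$-private on $V$ with
\[
\delta=\Pr(X=N)\le\frac{e^{-\epsilon T}}{2N},
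\]
which is arbitrarily small for large $N$.

Let $U$ be uniform on $[-N,N]$. For integers $0\le j\le N$,
\[
\E(X-N+j)_+\ge\frac{j(j+1)/2-jD}{2N+1-2D}
=\frac j2\cdot\frac{j+1-2D}{2N+1-2D}\ge\frac{j^2}{4N}=\E(U-N+j)_+ .
\]
The function $x\mapsto\E(X-x)_+$ is affine between integers, and
$x\mapsto\E(U-x)_+$ is convex. Together with symmetry, this gives
$\E(X-x)_+\ge\E(U-x)_+$ for all $x$. The means agree, so $U\cx X$.

Every log-concave density $e^{-\psi}$ now satisfies
$\E\psi(X)\ge\E\psi(U)\ge h(U)=\log(2N)$, with equality throughout for the
uniform density on $[-N,N]$. Therefore $X^*$ has the law of $U$. Finally,
$\delta_{sU}(\epsilon,1)=\min\{1,1/(2Ns)\}$, and this is at most $\delta$ only if
\[
s\ge\frac1{2N\delta}\ge e^{\epsilon T}\ge1+\sqrt\epsilon-2\epsilon .\qedhere
\]
\end{proof}

\end{document}
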